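# Necessary and Sufficient Conditions for Asymptotic Normality of Generalized Look-Ahead Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the generalized look-ahead estimator of a stationary density satisfies a global central limit theorem. The main result assumes only the ergodicity (positive Harris recurrence) that is used to prove consistency. Let $\sigma(y)$ be the asymptotic standard deviation of the estimator at the point $y$. If $1\le p\le 2$ and the densities involved lie in $L_p$, then the scaled error is asymptotically Gaussian in $L_p$ when $\sigma\in L_p$, and its norm diverges in probability otherwise. We also give an exact criterion for $2<p<\infty$ and for other separable function spaces. Finally, for $0<\beta\le1$, the $L_1$ error is $O_P(n^{-\beta})$ if and only if the integral of the pointwise median error is $O(n^{-\beta})$.

*Keywords:* Stationary densities, simulation, central limit theorem, regeneration

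*JEL Classification Codes:* C15, C63

## 1 Introduction

This paper gives exact conditions for global convergence of the look-ahead estimator at the parametric rate. The estimator approximates a stationary density by averaging one-step conditional densities along a simulated path.

Braun, Li and Stachurski (2009), henceforth BLS, extended the estimator to models of deficient stochastic rank. Their main result (theorem 2.1) has two parts. Ergodicity gives consistency in $L_1$. If the model is also $V$-uniformly ergodic, and the squared $L_2$ norms of the conditional densities are bounded by $V$, then the error is asymptotically normal in $L_2$. The second part therefore requires geometric mixing. It also gives no rate in $L_1$, the norm in which BLS assess accuracy.

We replace these sufficient conditions with one that is necessary and sufficient, assuming only ergodicity. Let $1\le p\le2$ and suppose that the densities lie in $L_p$, which is automatic for $p=1$. Then the central limit theorem (CLT) holds in $L_p$ exactly when the pointwise asymptotic standard deviation belongs to $L_p$. In every other case, $\sqrt n$ times the error tends to infinity in probability. The model may be periodic, may mix arbitrarily slowly, and need not regenerate in one step.

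Three further results complete the picture. First, we give an exact criterion in stronger norms, including $L_p$ for $p>2$ and the uniform norm on continuous functions vanishing at infinity. Second, if occupation frequencies converge at the parametric rate, then the pointwise criterion reduces to an ordinary variance calculation. Third, the polynomial rates of convergence in $L_1$, up to $n^{-1}$, are determined by pointwise medians.

The earlier work closest to ours is of three kinds. The look-ahead estimator is due to Henderson and Glynn (2001). Its global theory under drift conditions was developed by Stachurski and Martin (2008) and Braun, Li and Stachurski (2009, 2012).

A second literature treats stationary sequences in $L_1$. Dede (2009), Cuny (2017) and Dedecker and Merlevède (2017) give sufficient conditions for the CLT. The Gordin-type criterion in the last of these papers already covers sufficiency in $L_1$ for chains that mix quickly enough. These results restrict the decay of conditional expectations, which our main theorem does not. Exact conditions of square root type are classical for independent data (see del Barrio, Giné and Matrán, 1999) and for empirical measures of countable chains (Levental, 1990).

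A third literature characterizes the Markov chain CLT. Chen (1999) uses regeneration to study real and vector valued functionals, and relates the CLT to tightness. See also Glynn and Whitt (2002) and Bednorz, Łatuszyński and Latała (2008). Brown, Rosenthal and Zhou (2026) show, for integrable real functionals of aperiodic chains, that tightness, the CLT and a condition on the Poisson equation are equivalent. We claim no novelty for the equivalence of tightness and convergence as such, or for the reduction to independent cycles under one-step regeneration. Our contributions are the passage from pointwise to global behavior for every ergodic model, the divergence alternative, and the characterization of rates. The proofs use the splitting technique of Nummelin (1978) and Athreya and Ney (1978), and the martingale decomposition of Gordin (1969).

Section 2 states the results, section 3 applies them, and section 4 concludes. Proofs are in section 5.

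## 2 Estimating Stationary Densities

Let $(X_t)_{t\ge0}$ be a Markov chain on $(\mathbb X,\mathscr X)$ with stochastic kernel $P$ and stationary distribution $\psi^*$. The variable of interest $Y_t=\tau(X_t)$ takes values in a $\sigma$-finite measure space $(\mathbb Y,\mathscr Y,\mu)$. Both $\sigma$-fields are countably generated. As in BLS, $Y_{t+1}$ has a jointly measurable conditional density $q(y\mid x)$ given $X_t=x$. The stationary density of $Y_t$ and its look-ahead estimator are

$$f^*(y)=\int q(y\mid x)\,\psi^*(dx),\qquad f_n^*(y)=\frac1n\sum_{t=1}^n q(y\mid X_t).$$

Our theorems use only the fact that $q$ is a measurable family of densities. We discard the null set on which $f^*=\infty$, and write

$$h(x):=q(\cdot\mid x)-f^*,\qquad S_n:=\sum_{t=1}^n h(X_t)=n(f_n^*-f^*).$$

Following BLS, we call $P$ *ergodic* if, for every $\psi^*$-integrable $\varphi$ and every initial state,

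$$\frac1n\sum_{t=1}^n\varphi(X_t)\to\int\varphi\,d\psi^*\quad\text{almost surely.}\tag{1}$$

This is positive Harris recurrence.

### 2.1 Asymptotic Properties of the Estimator

If $\sqrt n(f_n^*(y)-f^*(y))$ converges in distribution to a centered normal law, possibly degenerate, let $\sigma(y)$ be the standard deviation of that law. Otherwise set $\sigma(y)=\infty$. We show in the appendix that, under ergodicity, $\sigma$ does not depend on the initial distribution and agrees almost everywhere with a measurable function.

**Theorem 2.1.** *Let $P$ be ergodic and let $1\le p<\infty$. Suppose that $f^*$ and each $q(\cdot\mid x)$ belong to $L_p(\mu)$. The following hold for every initial distribution.*

*(i) If $\int\sigma^p\,d\mu=\infty$, then $\sqrt n\,\|f_n^*-f^*\|_p\to\infty$ in probability.*

*(ii) If $\int\sigma^p\,d\mu<\infty$ and $p\le2$, then $\sqrt n(f_n^*-f^*)$ converges in distribution to a centered Gaussian on $L_p(\mu)$. The limit does not depend on the initial distribution.*

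Thus, for $p\le2$, a root-$n$ bound in probability along a single subsequence implies the full CLT. The hypotheses of BLS imply ergodicity and the required membership in $L_2(\mu)$. By their theorem and part (i), they also imply $\int\sigma^2d\mu<\infty$. Their normality result is therefore a special case of (ii), with the same limit.

Ergodicity cannot be weakened to uniqueness of $\psi^*$.

**Example 2.1.** Let $X_{t+1}=X_t+\omega \bmod 1$, with $\omega$ irrational and $X_0$ uniform. On $\mathbb Y=\{1,2,\dots\}\times\{-1,1\}$, set
$$q(k,i\mid x)=2^{-k-1}(1+i\cos2\pi j_kx),$$
where $j_k\ge1$ is an integer such that $j_k\omega$ is within $8^{-k}/100$ of an integer. Each $S_n(y)$ is bounded in $n$, so $\sigma\equiv0$. However, $\cos 2\pi j_kX_t$ moves by less than $0.1$ during the first $n=8^k$ periods. With probability $2/3$ its initial absolute value is at least $1/2$, and then $\|f_n^*-f^*\|_1\ge0.4\,n^{-1/3}$.

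### 2.2 Stronger Norms

In stronger norms, the criterion is expressed through the regeneration cycles of the chain. Rank deficient models typically need several periods to regenerate, so adjacent cycles are dependent. The next lemma describes this dependence.

**Lemma 2.1.** *Let $P$ be ergodic. On an enlarged probability space there are random times $1\le T_1<T_2<\cdots$, an IID sequence $(Z_i)_{i\ge1}$, and measurable functions $\ell$ and $g$ such that*
$$T_{i+1}-T_i=\ell(Z_i),\qquad \sum_{t=T_i}^{T_{i+1}-1}h(X_t)=g(Z_i,Z_{i+1}).$$
*The functions $\ell,g$ and the law of $Z_i$ do not depend on the initial distribution.*

Fix the construction given in the proof, and let $Z_2'$ be an independent copy of $Z_2$. The effect of resampling one cycle is

$$W:=g(Z_1,Z_2)+g(Z_2,Z_3)-g(Z_1,Z_2')-g(Z_2',Z_3).\tag{2}$$

Call a separable Banach space $\mathbb B$ of functions on $\mathbb Y$ *admissible* if it is continuously included in $L_1(w\,d\mu)$ for some measurable $w\colon\mathbb Y\to(0,1]$. The spaces $L_p(\mu)$ with $1\le p<\infty$ are admissible. Under Lebesgue measure, so are $C_0(\mathbb R^d)$ and the Sobolev spaces of finite exponent.

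**Theorem 2.2.** *Let $P$ be ergodic, let $\mathbb B$ be admissible, and suppose that $h(x)\in\mathbb B$ for all $x$. The following are equivalent.*

*(a) For some initial distribution, $\sqrt n(f_n^*-f^*)$ is tight in $\mathbb B$.*

*(b) If $(W_j)$ are independent copies of $W$, then $n^{-1/2}\sum_{j\le n}W_j$ converges in distribution in $\mathbb B$.*

*(c) For every initial distribution, $\sqrt n(f_n^*-f^*)$ converges in distribution to the same centered Gaussian on $\mathbb B$.*

*If $\mathbb B=L_p(\mu)$ with $2<p<\infty$, these statements hold if and only if*
$$\int\sigma^p\,d\mu<\infty\quad\text{and}\quad \lim_{t\to\infty}t^2\,\mathbb P\{\|W\|_p>t\}=0.\tag{3}$$

### 2.3 Evaluating the Criterion

For general functionals of a Markov chain, the CLT can hold even though the partial sums have infinite variance. Since $q$ is nonnegative, a mild condition rules this out here.

**Assumption 2.1.** For the stationary chain and every $A\in\mathscr X$,
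$$\frac1n\sum_{t=1}^n\mathbb 1\{X_t\in A\}-\psi^*(A)=O_P(n^{-1/2}).$$

The assumption holds whenever the strong mixing coefficients are summable, and in particular under $V$-uniform ergodicity. Define
$$s(y):=\Big(\int q(y\mid x)^2\,\psi^*(dx)\Big)^{1/2}.$$

**Theorem 2.3.** *Let $P$ be ergodic, let assumption 2.1 hold, and let $X_0\sim\psi^*$. There is a constant $c$, depending only on $P$, such that for almost every $y$,*
$$\sigma^2(y)=\lim_{n\to\infty}n\operatorname{Var}f_n^*(y)\in[0,\infty],\qquad s(y)\le c\,(\sigma(y)+f^*(y)).$$
*If $1\le p\le2$ and $f^*\in L_p(\mu)$, then, with $\zeta$ standard normal,*
$$\lim_{n\to\infty}n^{p/2}\,\mathbb E\|f_n^*-f^*\|_p^p=\mathbb E|\zeta|^p\int\sigma^p\,d\mu\in[0,\infty].$$

In this setting, the CLT of theorem 2.1(ii) holds exactly when $\mathbb E\|f_n^*-f^*\|_p^p=O(n^{-p/2})$, and $s\in L_p(\mu)$ is necessary for it.

Suppose further that the maximal correlations $\rho_t$ between $X_0$ and $X_t$ are summable, as they are under uniform ergodicity. Then
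$$\sigma^2\le\Big(1+2\sum_{t\ge1}\rho_t\Big)s^2,\tag{4}$$
so the moment condition $s\in L_p(\mu)$ is both necessary and sufficient.

The proof also shows that assumption 2.1 implies $\mathbb E\,\ell(Z_1)^2<\infty$. Under that assumption, the tail condition in (3) is therefore automatic when $\sup_x\|q(\cdot\mid x)\|_p<\infty$.

### 2.4 Other Rates of Convergence

We now drop assumption 2.1. When $\int\sigma\,d\mu=\infty$, pointwise information still controls the $L_1$ error. Fix an initial distribution, let $e_n(y)$ be the smallest median of $|f_n^*(y)-f^*(y)|$, and set $\bar e_n:=\int e_n\,d\mu$.

**Theorem 2.4.** *Let $P$ be ergodic. If $\mathbb P\{\|f_n^*-f^*\|_1\le b\}\ge3/4$, then $\bar e_n\le4b$. Conversely, if $\sum_j\bar e_j/j<\infty$, then*
$$\|f_n^*-f^*\|_1=O_P\Big(\frac1n+\sum_{j\ge n}\frac{\bar e_j}{j}\Big).\tag{5}$$
*In particular, for $0<\beta\le1$,*
$$\|f_n^*-f^*\|_1=O_P(n^{-\beta})\iff\bar e_n=O(n^{-\beta}).$$

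A median ignores rare events, and rare events at different points $y$ could in principle add up to a large $L_1$ error. The theorem shows that they do not change the exponent.

## 3 Applications

### 3.1 Optimal Growth

In example 2.1 of BLS, with $0<\alpha<1$ and $|\rho|<1$, the logarithms of capital and productivity follow a stable Gaussian vector autoregression. The two-step transition density is positive and continuous, and the chain is ergodic. Maximal correlations of Gaussian vectors equal their largest canonical correlations, so $\rho_t$ decays geometrically.

Since $q$ is bounded, (4) shows that $\sigma^2$ is at most a constant times the Gaussian density $f^*$. Hence the CLT holds in $L_p$ for every $1\le p<\infty$. For a stationary simulation,
$$\sqrt n\,\mathbb E\|f_n^*-f^*\|_1\to\sqrt{2/\pi}\int\sigma(y)\,dy.$$
This agrees with table 1 of BLS, where all seven look-ahead errors lie between $4.4/\sqrt n$ and $4.7/\sqrt n$.

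### 3.2 Income Fluctuations with Unbounded Wealth

Consider the discretized Aiyagari model of BLS, with finitely many productivity levels but a countably infinite asset grid. Assume that it is ergodic, and let $Y_t=X_t$. Every nonzero value of $q$ is at least the smallest positive entry $r$ of the productivity transition matrix. Thus $s^2\ge rf^*$.

Suppose that $\sigma$ is summable, so that $\|f_n^*-f^*\|_1=O_P(n^{-1/2})$. Then assumption 2.1 holds, because $\mathbb 1\{X_{t+1}\in A\}-P(X_t,A)$ is a bounded martingale difference sequence. Theorem 2.3 now shows that $\sqrt{f^*}$ is summable. By theorem 2.1(i), whatever the speed of mixing,
$$\sum_y\sqrt{f^*(y)}=\infty\quad\Longrightarrow\quad\sqrt n\,\|f_n^*-f^*\|_1\to\infty\ \text{ in probability.}$$
This can happen even when the $L_2$ theorem of BLS applies.

Indeed, their hypotheses permit every $L_1$ exponent in $(0,1/2)$. Let $X_t$ be IID on the positive integers with $f^*(y)\asymp y^{-\gamma}$, where $1<\gamma<2$, and let $q(y\mid x)=\mathbb 1\{x=y\}$. Then $e_n\le(2f^*/n)^{1/2}$ everywhere, and $e_n=f^*$ where $nf^*<1/2$. Hence $\bar e_n\asymp n^{-(1-1/\gamma)}$, which is the exact rate.

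### 3.3 Infrequent Adjustment

Let the state stay at $x$ with probability $1-\theta(x)$, where $0<\theta\le1$, and otherwise be redrawn from the distribution proportional to $\theta\,d\psi^*$. Redraws cut the path into independent cycles. The regenerative CLT and its converse (Glynn and Whitt, 2002) give
$$\sigma^2(y)=\int\big(q(y\mid x)-f^*(y)\big)^2\,\frac{2-\theta(x)}{\theta(x)}\,\psi^*(dx),$$
whether or not the integral is finite. Theorem 2.1 then settles the global CLT for $p\le2$.

For example, let $x=(k,i)$, where $i$ is a symmetric sign independent of $k$ and $\theta$ depends only on $k$. Take
$$q(y\mid k,i)=f^*(y)\big(1+i\sqrt{\theta(k)}\,v(y)\big),$$
with $|v|\le1$, $\int vf^*d\mu=0$ and $vf^*\ne0$. Then $\sigma\le\sqrt2f^*$, so the $L_1$ CLT holds for every choice of $\theta$ and of the distribution of $k$. Mixing can thus be arbitrarily slow. The solution $ivf^*/\sqrt\theta$ of the Poisson equation is not integrable when $\int\theta^{-1/2}d\psi^*=\infty$, so criteria that need an integrable solution do not apply.

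## 4 Conclusion

For ergodic models, pointwise asymptotic variances decide whether the look-ahead estimator is asymptotically normal in $L_p$ for $1\le p\le2$. Pointwise medians decide its polynomial rates in $L_1$ up to $n^{-1}$. In stronger norms, the CLT reduces to a question about independent random functions. Example 2.1 shows that the pointwise criterion can fail for models that are not irreducible.

## 5 Technical Appendix

In the preliminary lemmas, $h$ is either the $L_1(\mu)$-valued function of section 2 or a real integrable function with $\int h\,d\psi^*=0$. We take jointly measurable versions of $L_1(\mu)$-valued variables. By Fubini's theorem, evaluating the first case at $y$ then gives an instance of the second for almost every $y$. The letter $c$ denotes constants that may change from line to line.

*Proof of lemma 2.1.* By (1), the chain is $\psi^*$-irreducible and visits every set of positive measure infinitely often. By Meyn and Tweedie (1993, theorem 5.2.2), there are a set $C$ with $\psi^*(C)>0$, an integer $m\ge1$, a number $\delta>0$ and a probability $\nu$ such that $P^m(x,\cdot)\ge\delta\nu$ for $x\in C$. Since $\mathscr X$ is countably generated, there is a jointly measurable $r$ with values in $[0,1]$ such that
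$$r(x,x')P^m(x,dx')=\delta\nu(dx')\qquad(x\in C).$$

We split the chain retrospectively, as in Mykland, Tierney and Yu (1995). Hold a trial at the first visit to $C$. After a trial at time $t$, hold the next one at the first visit to $C$ at or after $t+m$. Using independent auxiliary uniforms, declare the trial at $t$ a success with probability $r(X_t,X_{t+m})$. Given the history up to $t$, success has probability $\delta$, and conditional on success $X_{t+m}\sim\nu$.

Let $T_1<T_2<\cdots$ be the times $t+m$ for successful trials $t$. These are randomized stopping times. The *tours* $(X_{T_i},\dots,X_{T_{i+1}-m})$ are IID, and the $i$-th tour determines $T_{i+1}-T_i$.

Let $B_i$ be the sum of $h$ over the $m-1$ states between tours $i$ and $i+1$. By the Markov property, the $B_i$ are conditionally independent given all the tours. The conditional law of $B_i$ is a fixed kernel evaluated at tours $i$ and $i+1$. Since $B_i$ takes values in a Polish space, we may write it as a fixed measurable function of these two tours and a uniform variable $U_i$, where the $U_i$ are IID and independent of the tours (Kallenberg, 2002, lemma 3.22 and theorem 6.10). Let $Z_i$ consist of tour $i$ and $U_i$. □

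We record two consequences of the construction. Let $X_t':=X_{T_1+t}$ and $\ell_i:=\ell(Z_i)$.

First, the chain restarted at $T_i$ is independent of $T_1,\dots,T_i$ and has initial law $\nu$. Stationarity gives $\psi^*\ge\delta\psi^*(C)\nu$, so
$$\text{the law of }(X_t')_{t\ge0}\text{ is at most a constant times that of the stationary chain.}\tag{6}$$

Second, the number of visits to $C$ in a cycle is at most $m$ times a geometric variable. Compare (1) with the law of large numbers for the one-dependent cycle sums, first for $\mathbb 1_C$ and then for general $\varphi\ge0$. This gives
$$\lambda:=\mathbb E\ell_1<\infty,\qquad \mathbb E\sum_{t<\ell_1}\varphi(X_t')=\lambda\int\varphi\,d\psi^*.\tag{7}$$
In particular, $G_i:=g(Z_i,Z_{i+1})$ is integrable with mean zero.

Define
$$R_k:=\sum_{i\le k}G_i,\qquad L_k:=\sum_{i\le k}\ell_i,\qquad N_n:=\max\{k\ge0:L_k\le n\}.$$
Then $N_n\le n$, and $N_n/n\to1/\lambda$ almost surely. Next, set
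$$u(z):=\mathbb E\,g(z,Z_2),\qquad D_i:=G_i+u(Z_{i+1})-u(Z_i),$$
$$M_k:=\sum_{i\le k}D_i=R_k+u(Z_{k+1})-u(Z_1).$$
The sequence $(M_k)$ is a martingale for the filtration $\sigma(Z_1,\dots,Z_{k+1})$, with stationary ergodic increments. From (2),
$$D_1=\mathbb E[W\mid Z_1,Z_2].\tag{8}$$
Also, $W$ is unchanged when $g(z,z')$ is replaced by $g(z,z')+u(z')-u(z)$. In the real case, therefore,
$$\mathbb ED_1^2\le\mathbb EW^2\le16\,\mathbb ED_1^2.\tag{9}$$

We realize independent copies $W_j$ of $W$ by applying (2) to the triples $(Z_{3j-2},Z_{3j-1},Z_{3j})$ and independent copies $Z_{3j-1}'$ of their middle terms. For $j\le k$, replacing $Z_{3j-1}$ with $Z_{3j-1}'$ subtracts $W_j$ from $R_{3k}$.

**Lemma 5.1.** *Every real measurable function of $Z_{N_n+1}$ is $O_P(1)$. Moreover, $\|S_n-R_{N_n}\|=O_P(1)$ in any separable Banach space in which $h$ is a measurable map.*

*Proof.* At most $j$ of the integers $L_k$ lie in $(n-j,n]$, and $Z_{k+1}$ is independent of $L_k$. Hence
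$$\mathbb P\{Z_{N_n+1}\in A\}\le\mathbb E[\ell_1;Z_1\in A],$$
which proves the first claim.

If $T_1$ and $\ell_{N_n+1}$ are both at most $K\le n$, then
$$\|S_n-R_{N_n}\|\le\sum_{t=1}^K\|h(X_t)\|+\sum_{t=n-K}^n\|h(X_t')\|.$$
For fixed $K$, the right side is $O_P(1)$ by (6). The condition on $T_1$ and $\ell_{N_n+1}$ holds with probability close to one, uniformly in $n$, when $K$ is large. □

**Lemma 5.2.** *Let $h$ be real and let $\sigma_h^2:=\mathbb ED_1^2/\lambda$. If $\sigma_h<\infty$, then $S_n/\sqrt n$ converges in distribution to $N(0,\sigma_h^2)$. If $\sigma_h=\infty$, then $|S_n|/\sqrt n\to\infty$ in probability. Both statements hold for every initial distribution.*

*Proof.* By lemma 5.1, $S_n=M_{N_n}+O_P(1)$. If $\sigma_h<\infty$, Doob's inequality and $N_n/n\to1/\lambda$ give $M_{N_n}-M_{\lfloor n/\lambda\rfloor}=o_P(\sqrt n)$. The CLT for stationary ergodic martingale differences (Billingsley, 1968, theorem 23.1) completes this case.

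Now let $\sigma_h=\infty$, so that $\mathbb EW^2=\infty$. We first note that, for each $b>0$,
$$\max\{|R_k-R_{N_n}|:|L_k-n|\le b\sqrt n\}=o_P(\sqrt n),\tag{10}$$
where an empty maximum is zero. With probability tending to one, each of these differences is, up to sign, a sum of $h(X_t')$ over a subinterval of $[n-b\sqrt n,n+b\sqrt n]$. For the stationary chain, the largest such sum is $o_P(\sqrt n)$ by (1). This transfers to $X'$ by (6).

Fix $K$ and write $\Delta_j:=\ell(Z_{3j-1})-\ell(Z_{3j-1}')$. Call $j$ *good* if $|W_j|\le K$ and $|\Delta_j|\le K$. For each good $j$, exchange $Z_{3j-1}$ and $Z_{3j-1}'$ with probability $1/2$, independently. Let $\eta_j$ indicate an exchange. Goodness is invariant under exchange, so the new sequence $\tilde Z$ has the same law as $Z$. Marking its functionals with tildes, we have
$$\tilde R_{3k}=R_{3k}-\sum_{j\le k}\eta_jW_j,\qquad \tilde L_{3k}=L_{3k}-\sum_{j\le k}\eta_j\Delta_j.$$

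Take $k_n:=\lfloor N_n/3\rfloor+1$, which depends only on the original sequence. Then
$$0\le L_{3k_n}-n\le\ell_{N_n+1}+\ell_{N_n+2}+\ell_{N_n+3}=O_P(1),$$
by lemma 5.1 and the fact that $N_n+1$ is a stopping time for $(Z_i)$. The variables $\eta_j\Delta_j$ are IID, symmetric and bounded. Kolmogorov's inequality therefore gives $\tilde L_{3k_n}=n+O_P(\sqrt n)$. Applying (10) to $\tilde Z$ yields
$$\tilde R_{\tilde N_n}=R_{3k_n}-\sum_{j\le k_n}\eta_jW_j+o_P(\sqrt n).$$

Conditional on $(Z,Z')$, the term $R_{3k_n}$ is fixed, and the sum has independent bounded terms. Its conditional variance, divided by $n$, converges almost surely to
$$v_K:=\frac{\mathbb E[W_1^2;\,1\text{ is good}]}{12\lambda}.$$
For $K$ large, $v_K>0$, and the Lindeberg CLT gives
$$\limsup_n\mathbb P\{|R_{N_n}|\le b\sqrt n\}\le\frac{b+1}{\sqrt{v_K}}.$$
Since $v_K\to\infty$ as $K\to\infty$, the claim follows from lemma 5.1. □

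Lemma 5.2 and (9) show that, for almost every $y$,
$$\lambda\sigma^2(y)=\mathbb ED_1(y)^2,\qquad\lambda\sigma^2(y)\le\mathbb EW(y)^2\le16\lambda\sigma^2(y).\tag{11}$$
This also proves the assertions about $\sigma$ made before theorem 2.1.

We use the following facts about a symmetric random element $\xi$ of a separable Banach space and its independent copies $\xi_j$ (Ledoux and Talagrand, 1991, chapter 10).

- **(F1)** If $\xi$ satisfies the CLT, then $\sup_n n^{-1/2}\mathbb E\|\sum_{j\le n}\xi_j\|<\infty$. For each $\epsilon>0$, there is also a finite dimensional subspace $F$ such that $\sup_n n^{-1/2}\mathbb E\operatorname{dist}(\sum_{j\le n}\xi_j,F)\le\epsilon$.
- **(F2)** In $L_p(\mu)$ with $1\le p\le2$, the CLT holds if and only if $\int(\mathbb E\xi(y)^2)^{p/2}\mu(dy)<\infty$. For $2<p<\infty$, it holds if and only if this integral is finite and $t^2\mathbb P\{\|\xi\|_p>t\}\to0$ (Pisier and Zinn, 1978).

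We prove theorem 2.2 before theorem 2.1.

*Proof of theorem 2.2.* By the Lusin–Souslin theorem, $\mathbb B$ is a Borel subset of $L_1(w\,d\mu)$, and its Borel sets are the traces of those of $L_1(w\,d\mu)$. Hence $h$, $G_i$ and $W$ are measurable as $\mathbb B$-valued maps. Clearly (c) implies (a).

*(a) implies (b).* By lemma 5.1, $R_{N_n}/\sqrt n$ is tight. Given $\epsilon>0$, choose a compact, convex, symmetric set $\mathcal K$ such that
$$\mathbb P\{R_{N_j}\in\sqrt j\,\mathcal K\}\ge1-\epsilon\qquad(j\ge0).$$
Let $n=\lceil2\lambda k\rceil$. On $\{L_k\le n\}$, the difference $R_{N_n}-R_k$ is the variable $R_{N_j}$ computed from $(Z_{k+i})_{i\ge1}$, with $j=n-L_k$. This shifted sequence is independent of $L_k$. Therefore
$$\mathbb P\{R_k\in2\sqrt n\,\mathcal K\}\ge1-2\epsilon-\mathbb P\{L_k>n\}.$$
The last probability tends to zero, so $R_k/\sqrt k$ is tight.

The sum $\sum_{j\le k}W_j$ is the difference of two variables distributed as $R_{3k}$. It is therefore tight after division by $\sqrt k$. By the converse of the real CLT, every continuous linear functional of $W$ has finite variance. These variances identify all subsequential limits as the same Gaussian, which proves (b).

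*(b) implies (c).* By (F1), $W$ is Bochner integrable in $\mathbb B$. Thus (8) holds in $\mathbb B$, and $(M_k)$ is a $\mathbb B$-valued martingale. The odd-numbered $D_i$ are IID, as are the even-numbered ones. With $F$ as in (F1), Jensen's inequality and (8) give
$$\mathbb E\operatorname{dist}(M_n,F)\le2\epsilon\sqrt n.$$
Since $\operatorname{dist}(M_k,F)$ is a submartingale and $N_n\le n$,
$$\mathbb P\{\operatorname{dist}(M_{N_n},F)>\sqrt{\epsilon n}\}\le2\sqrt\epsilon.$$
The same argument with the norm gives $\|M_{N_n}\|=O_P(\sqrt n)$. These two properties imply that $M_{N_n}/\sqrt n$ is tight.

For each continuous linear functional $\varphi$, we have $\mathbb E\varphi(D_1)^2\le\mathbb E\varphi(W)^2<\infty$. As in lemma 5.2, $\varphi(M_{N_n})/\sqrt n$ converges in distribution to $N(0,\mathbb E\varphi(D_1)^2/\lambda)$. Hence $M_{N_n}/\sqrt n$ converges to a centered Gaussian on $\mathbb B$.

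It remains to remove the boundary terms. We have $u(Z_2)-u(Z_1)=D_1-G_1\in\mathbb B$ almost surely. By Fubini's theorem, there is a $z_0$ such that $u(Z_1)-u(z_0)\in\mathbb B$ almost surely. Lemma 5.1 then gives $\|S_n-M_{N_n}\|=O_P(1)$ in $\mathbb B$, which proves (c).

Criterion (3) follows from (b), (F2) and (11). □

*Proof of theorem 2.1.* Part (ii) follows from (11), (F2) and theorem 2.2.

For part (i), suppose that divergence fails. Then there are $b,\eta>0$ such that the events $\Omega_n:=\{\|S_n\|_p\le b\sqrt n\}$ have probability at least $\eta$ along a subsequence. Let $0<t<\eta\sigma(y)/2$. Whether $\sigma(y)$ is finite or infinite, lemma 5.2 gives
$$\limsup_n\mathbb P\{|S_n(y)|\le t\sqrt n\}\le\eta/2.$$
Along the subsequence, it follows that
$$\liminf_n\mathbb E\big[|S_n(y)/\sqrt n|^p;\Omega_n\big]\ge(\eta/2)^{p+1}\sigma(y)^p.$$
Integrating and applying Fatou's lemma gives $b^p\ge(\eta/2)^{p+1}\int\sigma^pd\mu$. This contradicts the hypothesis of (i). □

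*Proof of theorem 2.3.* We proceed in four steps.

*Step 1: cycle lengths.* Apply lemma 5.2 to $\mathbb 1_C-\psi^*(C)$. By assumption 2.1, the corresponding $W$ is square integrable. This $W$ equals a signed sum of four square integrable visit counts, minus $\psi^*(C)(\ell(Z_2)-\ell(Z_2'))$. Hence $\mathbb E\ell_1^2<\infty$.

Now fix $y$, and suppress it from the notation. If $\sigma=\infty$, lemma 5.2 gives $\mathbb ES_n^2/n\to\infty$, and both pointwise assertions hold. So assume that $\sigma<\infty$, and put $\kappa:=\sigma^2+(f^*)^2$. Constants below do not depend on $y$.

*Step 2: positivity.* Since $q\ge0$, we have $G_1\ge-f^*\ell_1$. Therefore
$$u(Z_2)-u(Z_1)\le D_1+f^*\ell_1.$$
The left side is symmetric, so its second moment is twice that of its positive part. As $\mathbb Eu(Z_1)=0$, it follows that $\mathbb Eu(Z_1)^2\le c\kappa$, and hence $\mathbb EG_1^2\le c\kappa$. Let $A_i$ be the sum of $|h|$ over cycle $i$. Then $A_i\le G_i+2f^*\ell_i$, so $\mathbb EA_i^2\le c\kappa$.

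*Step 3: the chain started from $\nu$.* Let $S_j':=\sum_{t<j}h(X_t')$. We have
$$|S_j'-M_{N_j}|\le3\max_{i\le j+1}\big(A_i+|u(Z_i)|\big).$$
The variables in the maximum are identically distributed and square integrable. The second moment of the right side is thus at most $c(j+1)\kappa$, and is $o(j)$.

The time $N_j$ is a bounded stopping time for the filtration of $(M_k)$, so
$$\mathbb EM_{N_j}^2=\mathbb E\sum_{k\le N_j}D_k^2.$$
The average $j^{-1}\sum_{k\le N_j}D_k^2$ tends to $\sigma^2$ almost surely. It is dominated by the uniformly integrable sequence $j^{-1}\sum_{k\le j}D_k^2$. Consequently,
$$\mathbb E(S_j')^2\le cj\kappa,\qquad \mathbb E(S_j')^2/j\to\sigma^2.\tag{12}$$

*Step 4: the stationary chain.* Since $\ell_1$ is a randomized stopping time for $X'$, the Markov property and (7) give
$$\mathbb ES_n^2=\frac1\lambda\,\mathbb E\sum_{t<\ell_1}\Big(\sum_{j=t}^{t+n-1}h(X_j')\Big)^2.$$
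Split the inner sum as $I_t+J_t$, where $I_t$ contains the terms with $j<\ell_1$. Then $|I_t|\le A_1$ and $\sum_{t<\ell_1}|I_t|\le\min(n,\ell_1)A_1$. Thus $\mathbb E\sum_{t<\ell_1}I_t^2$ is at most $cn\kappa$, and is $o(n)$ by dominated convergence.

Given $\ell_1$, the variable $J_t$ is distributed as $S'_{(t+n-\ell_1)^+}$. By (12) and dominated convergence, $n^{-1}\mathbb E\sum_{t<\ell_1}J_t^2$ is at most $c\kappa$ and tends to $\lambda\sigma^2$. Minkowski's inequality now yields
$$\mathbb ES_n^2\le cn\kappa,\qquad \mathbb ES_n^2/n\to\sigma^2.\tag{13}$$
The second statement is the variance formula. The first, with $n=1$, gives the bound on $s$.

Finally, lemma 5.2 and (13) imply that $\mathbb E|S_n(y)/\sqrt n|^p\to\mathbb E|\zeta|^p\sigma(y)^p$ for $p\le2$. The terms of this sequence are bounded by $c(\sigma(y)+f^*(y))^p$. Integrate over $y$, using dominated convergence if $\int\sigma^pd\mu<\infty$ and Fatou's lemma otherwise. □

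The proof of theorem 2.4 needs an anti-concentration bound that is uniform over all real $g$. We use the following form of the Kolmogorov–Rogozin inequality (Esseen, 1968). If $V_j$ are independent real variables with independent copies $V_j'$, then, for $b>0$ and an absolute constant $c$,
$$\sup_x\mathbb P\Big\{\Big|\sum_jV_j-x\Big|\le b\Big\}\le c\Big(\sum_j\mathbb E\min\{(V_j-V_j')^2/b^2,1\}\Big)^{-1/2}.\tag{14}$$

**Lemma 5.3.** *There are constants $K$ and $n_0$, depending only on the law of $\ell_1$, such that for all real $g$, all $b>0$ and all $n\ge n_0$,*
$$\sum_{j<2n}\mathbb P\{|R_{N_j}|\le b\}\ge\frac n8\quad\Longrightarrow\quad\mathbb E\min\{W^2/b^2,1\}\le\frac Kn.$$

*Proof.* Let $\theta$ be the expectation on the right, and assume that $\theta>0$. For $k\ge3$, put $r=\lfloor k/3\rfloor$, and condition on all the $Z_i$ except $Z_2,Z_5,\dots,Z_{3r-1}$. Then $R_k$ is a constant plus the sum of the conditionally independent variables $G_{3j-2}+G_{3j-1}$, $j\le r$.

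The corresponding terms on the right side of (14) are
$$\theta_j:=\mathbb E\big[\min\{W_j^2/b^2,1\}\mid Z_{3j-2},Z_{3j}\big].$$
They are IID, take values in $[0,1]$, and have mean $\theta$. By Chebyshev's inequality, $\sum_{j\le r}\theta_j\ge r\theta/2$ except with probability at most $4/(r\theta)$. Since probabilities are at most one, (14) gives $\mathbb P\{|R_k|\le b\}\le c/\sqrt{r\theta}$. Hence
$$\sum_{k<2n}\mathbb P\{|R_k|\le b\}\le3+c\sqrt{n/\theta}.$$

The equality $N_j=k$ holds for exactly $\ell_{k+1}$ values of $j$, and $N_j\le j$. For any $\Lambda$, the hypothesis therefore gives
$$\frac n8\le\sum_{k<2n}\mathbb E[\ell_{k+1};|R_k|\le b]\le2n\,\mathbb E[\ell_1;\ell_1>\Lambda]+\Lambda\big(3+c\sqrt{n/\theta}\big).$$
Choose $\Lambda$ with $\mathbb E[\ell_1;\ell_1>\Lambda]\le1/64$, and take $n_0\ge96\Lambda$. Then $n/16\le c\Lambda\sqrt{n/\theta}$, which is the desired bound. □

*Proof of theorem 2.4.* We begin with an observation about a jointly measurable random function $\xi$. Suppose that
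$$\mathbb P\{\|\xi\|_1\le b\}\ge1-\eta/2,\qquad\mathbb P\{|\xi(y)|\ge v(y)\}\ge\eta\quad\text{for all }y,$$
where $v\ge0$. Integrating $|\xi(y)|$ over the event $\{\|\xi\|_1\le b\}$ and then over $y$ gives
$$\int v\,d\mu\le2b/\eta.\tag{15}$$
With $\eta=1/2$ and $v=e_n$, this is the first assertion of the theorem.

For the converse, let $v_j(y)$ be the smallest $3/4$-quantile of $|S_j(y)-R_{N_j}(y)|$. By lemma 5.1 and (15) with $\eta=1/4$, we have $\sup_j\int v_j\,d\mu<\infty$. Moreover,
$$\mathbb P\{|R_{N_j}(y)|\le je_j(y)+v_j(y)\}\ge1/4.$$
Fix a strictly positive $w_0\in L_1(\mu)$, and define
$$b_n(y):=w_0(y)+\frac2n\sum_{j=n}^{2n-1}\big(je_j(y)+v_j(y)\big).$$
At least half of the $n$ terms in the sum are at most $b_n(y)$. Lemma 5.3 therefore applies. For almost every $y$ and all $n\ge n_0$, it gives
$$\mathbb E[W^2;|W|\le b_n]\le Kb_n^2/n,\qquad\mathbb P\{|W|>b_n\}\le K/n,\tag{16}$$
where we again suppress $y$.

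Write $W=W'+W''$, with $W'=W\mathbb 1\{|W|\le b_n\}$. On $\{|W|>b_n\}$, consider the first $i\ge0$ such that $|W|\le b_{2^{i+1}n}$. Such an $i$ exists almost surely by (16). This shows that
$$|W''|\le\sum_{i\ge0}b_{2^{i+1}n}\,\mathbb 1\{|W|>b_{2^in}\}.$$
Using (16) again,
$$n\,\mathbb E|W''|\le K\sum_{i\ge0}2^{-i}b_{2^{i+1}n}.$$

Both $W'$ and $W''$ change sign when $Z_2$ and $Z_2'$ are exchanged. Their conditional means given $Z_1$ are therefore zero. By (8), they split $(M_k)$ into two martingales. Apply Doob's inequality to the first and the triangle inequality to the second:
$$\mathbb E|M_{N_n}|\le\mathbb E\max_{k\le n}|M_k|\le2\sqrt K\,b_n+n\,\mathbb E|W''|\le c\sum_{i\ge0}2^{-i}b_{2^in}.$$

Now $\int b_n\,d\mu\le c+4\sum_{j=n}^{2n-1}\bar e_j$. Integrating the previous display over $y$ gives
$$\mathbb E\|M_{N_n}\|_1\le c\Big(1+n\sum_{j\ge n}\frac{\bar e_j}{j}\Big).$$
By lemma 5.1, $\|S_n-M_{N_n}\|_1=O_P(1)$. Dividing by $n$ proves (5). The final equivalence follows from the first assertion, (5), and the bound $\sum_{j\ge n}j^{-1-\beta}=O(n^{-\beta})$. □
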